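# A Short Proof of the Loss Bound for GNN Training over Quantized Features via a Fixed Reference Network

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ma et al. state that gradient descent on a wide $L$-layer GNN, run on features with quantization error at most $\delta$, comes within $O(\hat C_L\delta)$ of the optimal loss on the original features. We give a short, self-contained proof for Gaussian-initialized ReLU graph convolutional networks with averaging aggregation and convex smooth losses. The proof has two independent parts. First, wide gradient descent nearly matches any fixed network on any input. Second, a fixed network changes little under quantization.

Our factor $\hat C_L$ is explicit. It is 1 for arbitrary errors, and it reflects one round of averaging for independent centered errors. It reflects all $L$ rounds when, in addition, the errors switch no ReLU of the reference network before its last layer. The hidden constant depends on the reference network. Examples show that the conditions on the errors, and some dependence of the constant on the data, are necessary. Like the original statement, ours assumes a sufficiently large width and number of steps and gives no explicit bound on them.

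## 1 INTRODUCTION

Storing node features at low precision reduces the cost of training Graph Neural Networks (GNNs) on large graphs. The systems BiFeat [11] and F²CGT [10] rely on this, and both justify it by a convergence theorem. In the form of [10, Theorem 3.3], the theorem says that, with high probability,

$$\min_{t=1,\dots,T} Loss(W_t,X')-Loss(W_*,X)\le O(\hat C_L\delta).$$

Here $X'$ is a quantized copy of the features $X$, the $W_t$ are the iterates of gradient descent, and $W_*$ is optimal for $X$. The factor $\hat C_L$ records how much error survives aggregation.

The only earlier proof we know of is that of Ma et al. It extends the adversarial-training analysis of Gao et al. [5] to graphs, and that analysis draws on the perturbation theory of Allen-Zhu, Li and Song [1]. This route has to control a wide random network under changes of both its weights and its input.

In this paper, we separate the two changes. We let the quantization error act only on $W_*$, which is one fixed, finite network. The wide network is studied on the single input $X'$. The link between them is a short piece of linear algebra: *the range of the tangent kernel contains the output of every network of the same depth.*

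Our contributions are as follows:

- A proof of the loss bound for ReLU graph convolutional networks, with $\hat C_L$ and the hidden constant made explicit (Sections 3 and 4). Apart from textbook facts, it uses only a bound on the norm of a Gaussian matrix and Hoeffding's inequality for vectors.
- A convergence argument that needs no projection, no separation of the inputs, and no positive definiteness of the kernel. This matters because quantization can make distinct inputs equal.
- Three examples showing why the precise statement takes the form it does (Section 5).

## 2 BACKGROUND AND MOTIVATION

### 2.1 GNN Model and Training

**Network.** Let $X\in\mathbb R^{N\times d}$ have rows $x_1,\dots,x_N$. Let $P\in\mathbb R^{N\times N}$ be nonnegative with row sums 1. Mean aggregation with self-loops, used in [11], is one such $P$, and $P=I$ gives an ordinary DNN. Write $\sigma$ for the entrywise ReLU. A *network* $W=(A,W^1,\dots,W^L,B)$, of any widths, computes

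$$H^0=XA,\qquad Z^l=PH^{l-1}W^l,\qquad H^l=\sigma(Z^l),\qquad f(W,X)=H^LB\in\mathbb R^{N\times c}.$$

Its *gates* are the 0/1 matrices $D^l=\mathbf 1\{Z^l>0\}$. Superscripts denote layers, except on $P$, where they denote powers. A node subscript selects a row, and $\|\cdot\|$ is the Euclidean or operator norm.

**Loss.** For a set $S$ of $n$ training nodes, put

$$Loss(W,X)=\Phi(f(W,X)),\qquad \Phi(Y)=\frac1n\sum_{i\in S}\ell_i(Y_i).$$

A fixed rescaling of the output can be absorbed into the $\ell_i$.

**Training.** We follow the initialization of [5]. The trained network has width $m$. The entries of $A\in\mathbb R^{d\times m}$ and $W^l\in\mathbb R^{m\times m}$ are $\mathcal N(0,2/m)$, and those of $B\in\mathbb R^{m\times c}$ are $\mathcal N(0,1)$. They are independent of each other and of $X'$. The matrices $A$ and $B$ stay fixed, and all hidden layers are updated by

$$W^l_{t+1}=W^l_t-\frac{\eta}{m}\nabla_{W^l}Loss(W_t,X').$$

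Gradients are computed by backpropagation with $\sigma'(0)=0$.

### 2.2 Our Goals and Challenges

**Fixing the statement.** The main text of [10] defines neither $\hat C_L$ nor the hidden constant. It describes $\hat C_L$ as a function of the graph and the depth, equal to 1 for a DNN and reduced by aggregation. We could consult only parts of the appendix of [11], and not the supplement of [10]. We therefore define a factor with these properties ourselves. We do not claim that it equals their factor, whose analysis also involves feature correlations.

**Standard tools.** We cite two results.

- **(T1)** An $a\times b$ standard Gaussian matrix has operator norm at most $\sqrt a+\sqrt b+t$ with probability at least $1-2e^{-t^2/2}$ [14, Corollary 5.35].
- **(T2)** Let $\xi_r$ be independent centered Euclidean vectors with $\|\xi_r\|\le a_r$, and let $\sum_r a_r^2\le b^2$ with $b>0$. Then $\Pr(\|\sum_r\xi_r\|\ge tb)\le2e^{-t^2/2}$ [12, Theorem 3.5].

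## 3 THEORETICAL ACCURACY ANALYSIS

### 3.1 Aggregation Factor

For $0\le k\le L$, define

$$\hat C_{L,k}^2=\sum_j\mu_j\sum_r (P^k)_{jr}^2,\qquad\text{where}\quad \mu_j=\frac1n\sum_{i\in S}(P^{L-k})_{ij}. \tag{1}$$

This is the probability that two $L$-step random walks end at the same node, when they start at a common uniform training node, share their first $L-k$ steps, and then move independently. Convexity gives $\|(P^{k+1})_j\|^2\le\sum_sP_{js}\|(P^k)_s\|^2$, so

$$1=\hat C_{L,0}\ge\hat C_{L,1}\ge\dots\ge\hat C_{L,L}>0.$$

For a DNN all these numbers equal 1. If every node averages at least $\nu$ neighbors, then $\hat C_{L,1}\le\nu^{-1/2}$. If the $L$-hop neighborhoods are $\nu$-ary trees, then $\hat C_{L,L}=\nu^{-L/2}$.

### 3.2 Main Theorem

**Assumption 3.1 (Independent error).** *The errors $e_i=x_i'-x_i$ are independent across nodes and satisfy $\|e_i\|\le\delta$.*

**Remark.** Independence across feature dimensions, also assumed in [10], is not needed.

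**Assumption 3.2 (Loss function).** *Each $\ell_i:\mathbb R^c\to\mathbb R$ is convex and has a $\beta$-Lipschitz gradient, with $\beta>0$.*

**Remark.** Squared error and softmax cross-entropy both qualify.

Fix a deterministic reference network $W_*$ of depth $L$ and any width, and put

$$\Lambda=\|A_*\|\,\|W_*^1\|\cdots\|W_*^L\|\,\|B_*\|,\qquad g^2=\frac1n\sum_{i\in S}\|\nabla\ell_i(f_i(W_*,X))\|^2.$$

We call $k=0$ *admissible* in all cases. We call $k\in\{1,\dots,L\}$ admissible if the errors are centered and, almost surely, the gates of $W_*$ in layers $1,\dots,k-1$ are the same on $X'$ as on $X$. In particular, **$k=1$ is admissible for centered errors of any size.**

**Theorem 3.3.** *Let Assumptions 3.1 and 3.2 hold, let $k$ be admissible, and put $\hat C_L=\hat C_{L,k}$. Let $\epsilon>0$, $p\in(0,1)$ and $0<\delta\le\epsilon/\hat C_L$. For every sufficiently small $\eta>0$ there are $T_0$ and $m_0$ such that, for all $T\ge T_0$ and $m\ge m_0$, with probability at least $1-p$,*

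$$\min_{t=1,\dots,T}Loss(W_t,X')-Loss(W_*,X)\le\kappa\,\hat C_L\delta,$$

*where*

$$\kappa=1+g\rho+\tfrac12\beta\rho^2\epsilon,\qquad \rho=2\Lambda\sqrt{\ln(6/p)}.$$

*In particular, the difference is at most $\epsilon$ when $\delta\le\epsilon/(\kappa\hat C_L)$.*

**Remark.** Taking $W_*$ optimal for $X$ gives the theorem of [10], with $\kappa$ as the constant that its $O(\cdot)$ suppresses. The optimum may be taken over all networks of all widths, with no restriction to a neighborhood of the initialization. The constant $\kappa$ does not depend on $\delta$, $m$, $T$ or the law of the errors. The thresholds $T_0$ and $m_0$ may depend on the whole instance. Section 5.1 discusses the existence of an optimum and the admissibility of $k=L$.

## 4 PROOF OF THE THEOREM

### 4.1 Proof Overview

We split the difference as

$$\big[Loss(W_t,X')-Loss(W_*,X')\big]+\big[Loss(W_*,X')-Loss(W_*,X)\big]. \tag{2}$$

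The second bracket involves no training, and Section 4.2 bounds it. The first involves only one input, and Sections 4.3–4.5 make it arbitrarily small. There we fix the number of steps before letting $m\to\infty$, so qualitative estimates suffice.

### 4.2 Error Cancellation in a Fixed Network

Write $\Delta$ for the change in a quantity of the network $W_*$ when $X$ is replaced by $X'$.

**Lemma 4.1.** *With probability at least $1-p/2$,*
$$\frac1n\sum_{i\in S}\|\Delta f_i\|^2\le(\rho\,\hat C_L\delta)^2.$$

*Proof.* We may assume $\Lambda>0$. Put $Z^0=H^0$ and $\Lambda_k=\|A_*\|\|W_*^1\|\cdots\|W_*^k\|$. The gates below layer $k$ do not change, so

$$\Delta Z^k_j=\sum_r e_rM_{jr}$$

for deterministic matrices $M_{jr}$. Each $M_{jr}$ is a sum over the $k$-step walks from $j$ to $r$. A walk contributes its probability times the product $A_*W_*^1\cdots W_*^k$ with 0/1 diagonal matrices inserted. Hence $\|M_{jr}\|\le\Lambda_k(P^k)_{jr}$.

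Put $b_j^2=\Lambda_k^2\delta^2\sum_r(P^k)_{jr}^2$. For $k\ge1$, (T2) gives

$$\mathbb E\exp\frac{\|\Delta Z_j^k\|^2}{4b_j^2}\le1+\int_0^\infty\tfrac14e^{y/4}\cdot2e^{-y/2}\,dy=3.$$

For $k=0$ the same bound holds because $\|\Delta Z_j^0\|\le b_j$.

With $\mu$ as in (1), let
$$Q=\sum_j\mu_j\|\Delta Z^k_j\|^2,\qquad b^2=\sum_j\mu_jb_j^2=(\Lambda_k\hat C_L\delta)^2.$$
Then $Q/b^2$ is a convex combination of the ratios $\|\Delta Z_j^k\|^2/b_j^2$, so $\mathbb E\,e^{Q/(4b^2)}\le3$. By Markov's inequality, $Q\le4b^2\ln(6/p)$ with probability at least $1-p/2$.

Since $\sigma$ is 1-Lipschitz, the remaining layers give

$$\|\Delta f_i\|\le\frac{\Lambda}{\Lambda_k}\sum_j(P^{L-k})_{ij}\|\Delta Z_j^k\|.$$

Square this, apply Jensen's inequality, and average over $i\in S$. The result is at most $(\Lambda/\Lambda_k)^2Q$. ∎

### 4.3 The Linearized Network Reaches Every Output

In Sections 4.3–4.5 the input is an arbitrary fixed matrix, written $X$. The symbols $O_P(1)$ and $o_P(1)$ mean bounded in probability and tending to zero in probability, as $m\to\infty$ with everything else fixed. A subscript 0 on $W,H,Z,D,G$ refers to the initialization.

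Use the coordinates $\theta=\sqrt m\,(W^l-W_0^l)_{l=1}^L$, with the Euclidean norm. Let $F(\theta)$ be the output and $J(\theta)$ its backpropagation Jacobian. For $U\in\mathbb R^{N\times c}$, the $l$-th block of $J(\theta)^\top U$ is

$$(PH^{l-1})^\top(G^l\circ D^l),\qquad\text{where}\quad G^L=\frac{UB^\top}{\sqrt m},\quad G^{l-1}=P^\top(G^l\circ D^l)(W^l)^\top. \tag{3}$$

Here $\circ$ is the entrywise product.

Define subspaces of $\mathbb R^N$ by

$$V_0=\text{column span of }X,\qquad V_l=\operatorname{span}\{\sigma(Pv):v\in V_{l-1}\}.$$

By induction, in *every* network the columns of $Z^l$ lie in $PV_{l-1}$ and those of $H^l$ lie in $V_l$. The columns of the output therefore lie in $V_L$.

Next define $K_0=2XX^\top$ and

$$\Sigma_l=PK_{l-1}P^\top,\qquad K_l=2\,\mathbb E_{z\sim\mathcal N(0,\Sigma_l)}\big[\sigma(z)\sigma(z)^\top\big],\qquad \Theta=\mathbb E_{z\sim\mathcal N(0,\Sigma_L)}\big[D_z\Sigma_LD_z\big],$$

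where $D_z=\operatorname{diag}(\mathbf 1\{z>0\})$.

**Lemma 4.2.** *We have $\operatorname{range}\Sigma_l=PV_{l-1}$ for every $l$, and $V_L\subseteq\operatorname{range}\Theta$.*

*Proof.* Clearly $\operatorname{range}K_0=V_0$. Suppose that $\operatorname{range}K_{l-1}=V_{l-1}$. Then $\operatorname{range}\Sigma_l=PV_{l-1}$, and this space is the support of $z\sim\mathcal N(0,\Sigma_l)$. By continuity of $\sigma$,

$$K_lu=0\iff\langle u,\sigma(z)\rangle=0\text{ almost surely}\iff u\perp V_l.$$

So $\operatorname{range}K_l=V_l$, which continues the induction.

Now let $\Theta u=0$ and $z\sim\mathcal N(0,\Sigma_L)$. Almost surely $D_zu\in\ker\Sigma_L$ and $z\in\operatorname{range}\Sigma_L$. Hence $\langle u,\sigma(z)\rangle=\langle D_zu,z\rangle=0$ almost surely, and $u\perp V_L$. ∎

**Lemma 4.3.** *The matrix $\hat\Sigma_l=(PH_0^{l-1})(PH_0^{l-1})^\top$ tends to $\Sigma_l$ in probability, and $F(0)=O_P(1)$. For every $Y$ with columns in $V_L$, there is a random $\theta^\circ=O_P(1)$ with*
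$$F(0)+J(0)\theta^\circ=Y+o_P(1).$$

*Proof.* The law of large numbers gives $H_0^0(H_0^0)^\top\to K_0$. Given $H_0^{l-1}$, the columns of $Z_0^l$ are independent $\mathcal N(0,\frac2m\hat\Sigma_l)$. Chebyshev's inequality and the continuity of $K_l$ as a function of $\Sigma_l$ then give, by induction, $\hat\Sigma_l\to\Sigma_l$ and $H_0^l(H_0^l)^\top\to K_l$. Given $H_0^L$, the output $F(0)$ has mean square $c\|H_0^L\|_F^2$, so it is $O_P(1)$.

Let $J_L$ be the last-layer block of $J(0)$. By (3), the entry of $J_LJ_L^\top$ indexed by $(i,a),(j,b)$ is

$$(\hat\Sigma_L)_{ij}\cdot\frac1m\sum_{s=1}^mB_{sa}B_{sb}(D_0^L)_{is}(D_0^L)_{js}.$$

Given $H_0^{L-1}$, the summands are independent and identically distributed, with bounded variance. The function $\Sigma\mapsto\Sigma_{ij}\Pr_{z\sim\mathcal N(0,\Sigma)}(z_i>0,z_j>0)$ is continuous. Indeed, where $\Sigma_{ii}\Sigma_{jj}>0$ the boundary of the quadrant has probability zero, and elsewhere $\Sigma_{ij}=0$. So the entry tends to $\Theta_{ij}\mathbf 1\{a=b\}$. Thus $J_LJ_L^\top$ tends to the map $U\mapsto\Theta U$.

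The columns of $Y-F(0)$ lie in $V_L\subseteq\operatorname{range}\Theta$. Put $\alpha=\Theta^+(Y-F(0))=O_P(1)$, where $\Theta^+$ is the pseudoinverse. Let $\theta^\circ$ equal $J_L^\top\alpha$ in the last layer and zero elsewhere. Then

$$J(0)\theta^\circ=Y-F(0)+o_P(1),\qquad\|\theta^\circ\|^2=\langle\alpha,J_LJ_L^\top\alpha\rangle=O_P(1).\qquad∎$$

### 4.4 Linearization

**Lemma 4.4.** *There is a constant $C$, depending only on $P$, $L$ and an upper bound on $\|X\|_F$, such that $\Pr(\|J(0)\|\le C)\to1$. For every fixed $R$, uniformly over $\|\theta\|\le R$,*

$$J(\theta)=J(0)+o_P(1),\qquad F(\theta)=F(0)+J(0)\theta+o_P(1).$$

*Proof.* By (T1), with probability tending to 1 we have $\|A\|\le2$, $\|W_0^l\|\le3$ and $\|B\|\le2\sqrt m$. For $\|\theta\|\le R\le\sqrt m$ this gives $\|W^l\|\le4$. By induction, $\|H^l\|_F$ is bounded, and so is $\|G^l\|_F$ when $\|U\|_F\le1$. Formula (3) now gives the constant $C$. Since $\sigma$ is 1-Lipschitz, induction also gives

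$$\|H^l-H_0^l\|_F\le\|Z^l-Z_0^l\|_F=O(m^{-1/2}). \tag{4}$$

*Few gates change.* Consider row $j$ of layer $l$. If $(\Sigma_l)_{jj}=0$, then by Lemma 4.2 this row of $Z^l$ vanishes for all $\theta$, so its gates never change.

Otherwise, put $\tau=m^{-5/6}$. A gate changes only if its entry of $Z_0^l$ lies in $[-\tau,\tau]$, or if that entry moves by more than $\tau$. The entries in the row are conditionally $\mathcal N(0,2(\hat\Sigma_l)_{jj}/m)$, and $(\hat\Sigma_l)_{jj}$ has a positive limit. So the first case occurs $O_P(m\cdot\tau\sqrt m)=O_P(m^{2/3})$ times. By (4), the second occurs $O(m^{-1}\tau^{-2})=O(m^{2/3})$ times.

*Each change costs little.* It suffices to treat the $Nc$ standard basis matrices $U$. Condition on $A$ and all the $W_0^l$, which determine the initial gates. By (3), each entry of $G_0^l$ is then a linear functional of $B/\sqrt m$ with bounded norm. It is therefore a centered Gaussian of variance $O(1/m)$. A union bound shows that the largest entry in absolute value is $O_P(\sqrt{\ln m/m})$. Together with the count of changed gates, this gives

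$$\sup_{\|\theta\|\le R}\|G_0^l\circ(D^l-D_0^l)\|_F=O_P\big(m^{-1/6}\sqrt{\ln m}\big)=o_P(1).$$

Now write

$$G^l\circ D^l-G_0^l\circ D_0^l=(G^l-G_0^l)\circ D^l+G_0^l\circ(D^l-D_0^l).$$

We have $G^L=G_0^L$ and $\|W^l-W_0^l\|\le R/\sqrt m$. Downward induction in (3) shows that the left side is uniformly $o_P(1)$ for every $l$. With (4), this proves the claim about $J$.

Finally, a Lipschitz function $z(s)$ satisfies $\frac{d}{ds}\sigma(z(s))=\mathbf 1\{z(s)>0\}\,z'(s)$ almost everywhere. Hence $F(\theta)-F(0)=\int_0^1J(s\theta)\theta\,ds$, which gives the claim about $F$. ∎

### 4.5 Convergence on a Fixed Input

**Proposition 4.5.** *Run gradient descent on the input $X$ with $0<\eta\le1/(\beta C^2)$. For every fixed network $W_*$ of depth $L$ and every $\gamma>0$,*

$$\lim_{T\to\infty}\limsup_{m\to\infty}\ \Pr\big(Loss(W_T,X)>Loss(W_*,X)+\gamma\big)=0.$$

*Proof.* In our coordinates, training starts at $\theta_0=0$ and reads
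$$\theta_{t+1}=\theta_t-\eta J(\theta_t)^\top\nabla\Phi(F(\theta_t)).$$
Let $\bar\theta_t$ be gradient descent from 0, with step $\eta$, on the convex function $\varphi(\theta)=\Phi(F(0)+J(0)\theta)$. Take $\theta^\circ$ from Lemma 4.3 with $Y=f(W_*,X)$.

When $\|J(0)\|\le C$, the gradient of $\varphi$ is $(1/\eta)$-Lipschitz. Smoothness and convexity then give the usual inequalities

$$\varphi(\bar\theta_{t+1})\le\varphi(\bar\theta_t)-\frac\eta2\|\nabla\varphi(\bar\theta_t)\|^2\le\varphi(\theta^\circ)+\frac{\|\bar\theta_t-\theta^\circ\|^2-\|\bar\theta_{t+1}-\theta^\circ\|^2}{2\eta}.$$

The values $\varphi(\bar\theta_t)$ are nonincreasing, so summing gives
$$\varphi(\bar\theta_T)\le\varphi(\theta^\circ)+\frac{\|\theta^\circ\|^2}{2\eta T}.$$

For each fixed $t$, we claim that $\bar\theta_t=O_P(1)$ and $\theta_t-\bar\theta_t=o_P(1)$. This holds at $t=0$. If it holds at $t$, then Lemma 4.4 gives

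$$J(\theta_t)=J(0)+o_P(1),\qquad F(\theta_t)=F(0)+J(0)\bar\theta_t+o_P(1)=O_P(1).$$

Since $\nabla\Phi$ is Lipschitz, the two updates are $O_P(1)$ and differ by $o_P(1)$. This proves the claim at $t+1$.

Therefore, for each fixed $T$,

$$Loss(W_T,X)=\varphi(\bar\theta_T)+o_P(1)\le Loss(W_*,X)+\frac{\|\theta^\circ\|^2}{2\eta T}+o_P(1).$$

The proposition follows because $\theta^\circ=O_P(1)$ does not depend on $T$. ∎

### 4.6 Completing the Proof

Since $\|X'\|_F\le\|X\|_F+\sqrt N\delta$, one constant $C$ serves for all values of $X'$. Fix $\eta\le1/(\beta C^2)$. Condition on $X'$ and apply Proposition 4.5 to that input, with $\gamma=\hat C_L\delta$. By the reverse Fatou lemma and dominated convergence, its conclusion also holds after averaging over $X'$.

Hence there are $T_0$ and $m_0$ with the following property. For $m\ge m_0$, the first bracket of (2) at $t=T_0$ is at most $\hat C_L\delta$ with probability at least $1-p/2$.

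On the event of Lemma 4.1, smoothness and the Cauchy–Schwarz inequality bound the second bracket by

$$g\rho\,\hat C_L\delta+\tfrac12\beta\rho^2(\hat C_L\delta)^2\le(\kappa-1)\hat C_L\delta.$$

Adding the two bounds proves Theorem 3.3 for every $T\ge T_0$. ∎

## 5 EVALUATION OF THE HYPOTHESES

This section is not needed for the proof.

### 5.1 Choice of the Reference Network

**Optimal networks.** Every matrix with columns in $V_L$ is the output of some network. Take $A=I$. If the columns of $H^{l-1}$ span $V_{l-1}$, then $W^l$ can make the columns of $Z^l$ any vectors in $PV_{l-1}$. Choose at most $N$ such vectors whose images under $\sigma$ span $V_l$, and finally choose $B$.

The outputs thus form a finite-dimensional vector space, so an optimal $W_*$ always exists for squared error. If a loss does not attain its infimum, the theorem applies to each fixed near-optimal network.

**Cancellation in all layers.** Suppose that $PX$ has no zero row. Then $PV_0$ contains a vector with no zero entry. If $w\in PV_{l-1}$ is such a vector, then so is $P(\sigma(w)+\sigma(-w))\in PV_l$. Such vectors are therefore dense in every $PV_{l-1}$, and the construction above can use only these.

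The resulting $W_*$ has no zero entry in any $Z^l$. By continuity, $k=L$ is admissible for centered errors once $\delta$ is below a positive threshold determined by $W_*$, $P$ and $X$.

**Projection.** The versions in [5, 11] use projected gradient descent; in [5] the projection is onto a ball of radius $R/\sqrt m$ in each layer. Our first $T_0$ iterates satisfy $\theta_t=O_P(1)$. For a large enough constant $R$, this projection is inactive during those steps with probability arbitrarily close to 1. We do not treat projection with a radius prescribed in advance, which is not part of the statement in [10].

### 5.2 Ablation of the Conditions

All three examples use scalar outputs and squared error. In the first two, the training nodes are $n$ roots, half labeled 0 and half labeled 1. Each root averages $\nu$ private leaves, and each leaf aggregates only itself.

**Centering is needed.** Take $L=1$, so $\hat C_{1,1}=\nu^{-1/2}$. Give each leaf the feature $\delta$ times the label of its root. A network with $\Lambda=1/\delta$ has zero loss on $X$.

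The deterministic errors $e_j=-x_j$ are independent and give $X'=0$, on which every network has loss $1/2$. Yet $\Lambda\hat C_{1,1}\delta=\nu^{-1/2}$ is arbitrarily small.

**The condition on gates is needed.** Take $L=2$, so $\hat C_{2,1}=1$ and $\hat C_{2,2}=\nu^{-1/2}$. Leaves of roots labeled 0 have feature 0 and receive independent uniform errors $\pm\delta$. Leaves of roots labeled 1 have features $\pm\delta$ and receive no error. Each of the $2^\nu$ sign patterns occurs equally often among these roots.

The network $A=1$, $W^1=(1,-1)$, $W^2=(1,1)^\top$, $B=1/\delta$ has zero loss on $X$, and $\Lambda=2/\delta$. On $X'$, the output at a root depends only on its sign pattern. As $n\to\infty$, each pattern carries the two labels in asymptotically equal proportion. So every network has loss at least $1/4-o_P(1)$, although $\Lambda\hat C_{2,2}\delta=2\nu^{-1/2}$ is arbitrarily small.

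**The constant must depend on the data.** The preceding example already shows this for a global optimum, since $\delta$ is arbitrary there. It remains true if $W_*$ is only required to be optimal in the ball $\|\theta\|\le10$.

Take $L=1$ and $P=I$, so $\hat C_L=1$. Half of the nodes have feature $(1,0)$, label $1$, and independent uniform errors $(0,\pm\delta)$. The others are split evenly between $(1,\delta)$ and $(1,-\delta)$, and have label $-1$ and no error. As before, every network has loss at least $1-o_P(1)$ on $X'$ as $n\to\infty$.

On the three clean inputs $(1,t_i)$, with $t=(0,\delta,-\delta)$, the Gaussian quadrant formula gives

$$\Theta_{ij}=\langle x_i,x_j\rangle\Big(1-\frac{\angle(x_i,x_j)}{\pi}\Big)=1-\frac{|t_i-t_j|}{\pi}+O(\delta^2).$$

Also $F(0)=\zeta\,(1,1,1)+O_P(\delta)$, where $\zeta$ is asymptotically $\mathcal N(0,2)$. Put $\alpha=\delta^{-1/2}(2,-1,-1)-(\zeta,0,0)$. For small $\delta$, direct multiplication gives

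$$F(0)+\Theta\alpha=\Big(\frac{2\sqrt\delta}{\pi},0,0\Big)+O_P(\delta),\qquad\sqrt{\alpha^\top\Theta\alpha}\le|\zeta|+2.$$

By Lemma 4.4 and the proof of Lemma 4.3, the point $\theta=J_L^\top\alpha$ realizes this output and this norm up to $o_P(1)$ as $m\to\infty$. Its loss is $1-2\sqrt\delta/\pi+O_P(\delta)$.

Thus, for small $\delta$ and large $n$ and $m$, the loss gap is at least $\sqrt\delta/2$ with probability at least $0.9$. No $O(\delta)$ bound can have a constant depending only on the depth, the radius, the loss and the feature norms.

## 6 RELATED WORKS

The theorem, and the idea that aggregation cancels independent rounding errors, are due to Ma et al. [10, 11]. Their starting point [5] gives a width polynomial in the depth. Our argument does not recover such a quantitative bound, and omitting it accounts for part of the simplification. Liu et al. [9] prove a denoising bound for a linear graph model, using squared row norms of the aggregation matrix as in (1).

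Comparing a wide network with its linearization goes back to Jacot et al. [6] and Lee et al. [7]. Kernels for graph convolutional networks are computed in [13]. Counting switched gates by Gaussian anti-concentration appears in [1, 4], and entrywise bounds on backpropagated vectors appear in [8]. Lemma 4.4 combines these two known ideas.

Lemma 4.2 adapts the null-vector argument used to prove that tangent kernels are positive definite [3, 4]. Those works impose conditions on the inputs to exclude null vectors. We allow null vectors and show that they annihilate every network output. The square root in our last example reflects the $1/2$-Hölder behavior of ReLU tangent features studied by Bietti and Mairal [2].

## 7 CONCLUSION

For ReLU graph convolutional networks, the loss bound for quantized features follows from two separate facts. Wide gradient descent nearly matches every fixed network on its own input, and aggregation averages the centered errors passing through a fixed network. Treating these separately gives a short proof, with an explicit aggregation factor and an explicit data-dependent constant.
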